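# Privately Estimating the Entire Spectrum in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many samples are needed to estimate all eigenvalues of a covariance matrix under $(\varepsilon,\delta)$-differential privacy, and we attain the bound in polynomial time. For subgaussian data in $d$ dimensions with arbitrary condition number, and inverse-polynomial $\delta$, it takes $\tilde\Theta(d/\alpha^2+\sqrt d/(\alpha\varepsilon))$ samples to estimate every eigenvalue to relative error $\alpha$. Earlier efficient algorithms, including the recent one for monotone statistics, need about $d/\varepsilon$ samples for a single eigenvalue. On Gaussian data with constant $\varepsilon$, we release any $m$ sample eigenvalues with relative error $\tilde O(\sqrt m/n)$, where the earlier error was $\tilde O(d/n)$. Both algorithms come from a general mechanism for smooth functions of the covariance that requires neither monotonicity nor convexity.

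## 1 Introduction

An analyst who fits a high-dimensional model often wants to publish only a summary of it. How much more data does this take under differential privacy (DP) [DMNS06]? Subsample-and-aggregate [NRS07] multiplies the non-private sample size by $k\approx\frac1\varepsilon\log\frac1\delta$. The mechanisms of [FDY22, LRSS25] make the overhead additive, but take time $n^{\Omega(k)}$. Brown, Linder, Majid and Singhal [BLMS26] showed that for monotone statistics a factor $t$ of the overhead can be removed in time $e^{O(t)}$, and that no black-box method does better. In polynomial time, black-box methods therefore save only a logarithm.

Their first application is to estimate an eigenvalue of a covariance matrix to relative error $\alpha$. Without privacy, $O(d/\alpha^2)$ samples give all $d$ eigenvalues. With privacy, the known efficient methods pay about $d/\varepsilon$ for one. This leaves open whether the product of $d$ and $1/\varepsilon$ is inherent in efficient estimation.

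We show that it is not. One polynomial-time algorithm releases the entire spectrum at a privacy cost of $\tilde O(\sqrt d/(\alpha\varepsilon))$ samples, which is optimal even among inefficient algorithms.

**Table 1.** Estimating eigenvalues to relative error $\alpha$. We take $\delta=1/\mathrm{poly}(n)$ and omit logarithmic factors. Section 1.3 discusses the baselines.

| Approach | Eigenvalues | Samples | Time |
|---|---|---|---|
| [BLMS26], for $t\le k$ | one | $\frac{d}{t\alpha^2\varepsilon}+\frac1{\alpha^2\varepsilon}$ | $e^{O(t)}\,\mathrm{poly}$ |
| Stable covariance [BHS23] | all | $\frac d{\alpha^2}+\frac d{\alpha\varepsilon}$ | poly |
| [LRSS25] with composition | all | $\frac d{\alpha^2}+\frac{\sqrt d}{\alpha\varepsilon}$ | $n^{\tilde O(\sqrt d/\varepsilon)}$ |
| **This work** | all | $\frac d{\alpha^2}+\frac{\sqrt d}{\alpha\varepsilon}$ | poly |
| **Lower bound** | all | $\frac d{\alpha^2}+\frac{\sqrt d}{\alpha\varepsilon}$ | any |

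### 1.1 Our results

Our mechanisms are private on all inputs. Distributional assumptions are used only for accuracy.

#### 1.1.1 The population spectrum

**Theorem 1.1** (Informal version of Theorems 4.1 and 6.1). *There is a polynomial-time $(\varepsilon,\delta)$-DP mechanism that, given*
$$n=O\Big(\frac d{\alpha^2}\Big)+\tilde O\Big(\frac d\alpha+\frac{\sqrt d\,\log(1/\delta)}{\alpha\varepsilon}\Big)$$
*samples from a subgaussian distribution, estimates every eigenvalue of its covariance within a factor $e^{\pm\alpha}$. If $\delta\le\varepsilon/\sqrt d$, every mechanism needs $\Omega(d/\alpha^2+\sqrt d/(\alpha\varepsilon))$ samples.*

No eigenvalue gap is assumed, and the sample size does not depend on the condition number.

#### 1.1.2 The sample spectrum

Classical multivariate tests use the sample eigenvalues themselves, often at a much finer resolution than $\sqrt{d/n}$.

**Theorem 1.2** (Informal version of Theorem 4.2). *On Gaussian data with $n=\tilde\Omega(d+k\sqrt d)$, the same mechanism releases any $m$ prescribed sample eigenvalues with relative error*
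$$\tilde O\Big(\frac kn\Big(\sqrt m+\sqrt d\,\min\{1,k/\sqrt n\}\Big)\Big).$$

For constant $\varepsilon$ and inverse-polynomial $\delta$, this is $\tilde O(1/n)$ for one eigenvalue and $\tilde O(\sqrt d/n)$ for all of them. Stable covariance gives $\tilde O(d/n)$ in both cases.

#### 1.1.3 A general mechanism

Both theorems follow from Theorem 3.3, which applies to a class of statistics that we call *self-bounding*. On typical data, it adds noise proportional to the influence of one typical record. The class also contains the well-conditioned matrix formulas in the covariance (Theorem 5.1). One non-monotone example is an entry of the projector onto a principal subspace.

**What we do not settle.** The dependence on $\log(1/\delta)$ may not be tight, and the running time is a large polynomial. When $k$ is polylogarithmic, the logarithms in Theorem 1.1 can outweigh its gain, although Theorem 1.2 remains a polynomial improvement. We also do not determine the polynomial-time sample complexity of one population eigenvalue when $1/\varepsilon\gg\sqrt d$.

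### 1.2 Our techniques

**From leverage to pairwise interaction.** A typical record changes the covariance by a factor $1+d/n$ in one direction. Bounding $k$ such changes separately forces $n\gtrsim kd$. However, two typical records interact only at scale $\sqrt d/n$, so their effects barely accumulate once $n\gtrsim k\sqrt d$. We therefore constrain pairs of records. The difficulty is that the constraints depend on the covariance, and hence on which records are kept. A decision about one record could start a cascade.

**Balancing.** We scale record $i$ by a number $v_i$, define a *load* $\Phi_i(v)$ that totals its constraint violations, and solve
$$v_i+\Phi_i(v)=1\qquad\text{for all }i.$$
A violation is charged equally to both records involved. For a fixed covariance, this symmetry makes the solution stable in $\ell_1$. The equation also caps every load at $1$, which makes the feedback through the covariance a contraction. As a result, replacing one record moves the solution by $O(1)$ in $\ell_1$, as long as the total load is $O(k)$. We find the solution by following it while a ridge term is slowly removed.

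**Smoothing the spectrum.** An interior eigenvalue is neither convex nor concave in the record weights. We replace it by a quantile of a smoothed eigenvalue counting function. A partial-fraction identity shows that the influence of a record on these quantiles changes only in proportion to its interactions, measured through resolvents. This holds however the eigenvalues cluster.

### 1.3 Related work

**Private eigenvalues.** With bounded records, one can add noise directly to the eigenvalues [ADK+19], which gives additive error. Subsample-and-aggregate gives relative error [KMS+22]. An appendix of [BLMS26] derives a bound for one eigenvalue from the stable covariance estimator of [BHS23]. That estimator is also stable in trace norm, so the bound extends to all eigenvalues at a logarithmic cost.

**Black-box evaluation.** Applying [LRSS25] to each eigenvalue with advanced composition gives the third row of Table 1. The new content of our upper bound in Theorem 1.1 is thus its running time. See [SS25, AAS26] for further black-box results, and [ADT25] for releasing one parameter of a larger model.

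**Stable estimators.** Our outline follows [BHS23, KDH23]: compute stable weights, test privately that few records were down-weighted, and release by propose-test-release [DL09]. FriendlyCore [TCK+22] uses pairwise tests, with a predicate that does not depend on the other records. Pairwise inner products are a folklore certificate of robustness [DHPT24, Fact 1.4], and [RH25] uses them to audit regressions. Our balancing equation is akin to matrix scaling. Its analysis uses the classical link between conservation and $\ell_1$-contraction [CT80].

**Hardness.** Private estimators tolerate about $1/\varepsilon$ corruptions, so they inherit computational barriers from robust statistics [GH22, DHPT24]. Applied to the planted sparse vector problem [MW21], this reasoning suggests that the smallest eigenvalue alone needs about $(d/\varepsilon)^{2/3}$ samples in polynomial time. If so, $1/\varepsilon\lesssim\sqrt d$ is the full range in which $\tilde O(d)$ samples suffice, for one eigenvalue as for all. None of our theorems uses this conjecture.

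## 2 Preliminaries

A dataset is $Z=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ with $n\ge2$. Neighbors differ in at most one record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(Z)\in E]\le e^\varepsilon\Pr[\mathcal M(Z')\in E]+\delta$ for all neighbors $Z,Z'$ and events $E$. Throughout, $\varepsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/2]$. Running time counts real arithmetic operations.

Write $S(Z)=\sum_i x_ix_i^\top$ and $\|x\|_S^2=x^\top S^{-1}x$. Eigenvalues are ordered $\lambda_1\ge\dots\ge\lambda_d$. A centered distribution with covariance $\Sigma\succ0$ is *subgaussian* if $\|\langle x,u\rangle\|_{\psi_2}\le \kappa_0\sqrt{u^\top\Sigma u}$ for all $u$. We regard $\kappa_0$ as known, and $C$ denotes constants that depend only on it.

**Fact 2.1** ([DR14]). Adding $\mathrm{Lap}(D/\varepsilon)$ makes two numbers at distance at most $D$ $(\varepsilon,0)$-indistinguishable. For $\varepsilon<1$, adding $\mathcal N(0,\sigma^2I)$ with $\sigma>D\sqrt{2\ln(1.25/\delta)}/\varepsilon$ makes two vectors at Euclidean distance at most $D$ $(\varepsilon,\delta)$-indistinguishable. Under composition, the parameters add.

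**Fact 2.2** ([Ver18]). For $n\ge C(d+\ln\frac1\beta)/\alpha^2$ subgaussian samples, $(1-\alpha)n\Sigma\preceq S(Z)\preceq(1+\alpha)n\Sigma$ with probability at least $1-\beta$. One sample satisfies $x^\top\Sigma^{-1}x\le C(d+\ln\frac1\beta)$ with probability at least $1-\beta$.

**Fact 2.3** (Daleckii–Krein; see [Bha97]). Let $\varphi$ be continuously differentiable. In an eigenbasis of $S$, the derivative of $\varphi(S)$ in a symmetric direction $E$ has entries $\frac{\varphi(\lambda_a)-\varphi(\lambda_{a'})}{\lambda_a-\lambda_{a'}}E_{aa'}$. The quotient means $\varphi'(\lambda_a)$ when $\lambda_a=\lambda_{a'}$.

## 3 Framework for privately evaluating self-bounding statistics

**Definition 3.1.** A map $f$ from positive definite $d\times d$ matrices to $\mathbb R^m$ is *$\Gamma$-self-bounding* if it has an *influence* $b_S(x)\ge0$ and an *interaction* $A_S(x,y)=A_S(y,x)\ge0$ as follows. Both are absolutely homogeneous in each vector argument, all of $f,b,A$ are locally Lipschitz in $S$, and
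$$\|x\|_S^2\le A_S(x,x),\qquad A_S(x,y)\le\Gamma\|x\|_S\|y\|_S,\qquad b_S(x)^2\le\Gamma\|x\|_S^2.\tag{S0}$$
Moreover, along every segment $S+t\sum_l c_lw_lw_l^\top$ of positive definite matrices, for almost every $t$,
$$\|\dot f\|_\infty\le\sum_l|c_l|\,b(w_l)^2,\tag{S1}$$
$$|\dot b(x)|\le\sum_l|c_l|\,A(x,w_l)\,b(w_l),\tag{S2}$$
$$|\dot A(x,y)|\le\sum_l|c_l|\,A(x,w_l)\,A(w_l,y).\tag{S3}$$

The simplest interaction satisfying (S3) is $|x^\top S^{-1}y|$. For the rest of the section, fix a proposed bound $\Delta>0$ on squared influences and a range parameter $R\ge1$. Set
$$q=10\ln n,\qquad h=\frac1{3000q},\qquad K=12+\frac{24}\varepsilon\ln\frac1\delta.$$

**Definition 3.2.** A dataset $Z$ is *incoherent at $s$* if, at the matrix $S(Z)+sI$ and for all $i\ne j$,
$$b(x_i)^2\le\Delta/4,\qquad A(x_i,x_i)\le h/2,\qquad A(x_i,x_j)\le h/(2K).$$

**Theorem 3.3** (Balance-and-release). *Let $f$ be $\Gamma$-self-bounding. There are a public sequence $s_0>\dots>s_N=1/R$ and an $(\varepsilon,\delta)$-DP mechanism with the following properties.*

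- ***Accuracy.** Suppose that all $\|x_i\|_2\le R$ and that $Z$ is incoherent at every $s_r$. The mechanism returns $\bot$ with probability at most $\delta$. Otherwise it returns $y+\mathcal N(0,\sigma^2I_m)$, where*
$$\|y-f(S(Z)+I/R)\|_\infty\le300\Delta,\qquad\sigma=\frac{600\Delta\sqrt{2m\ln(1.25/\delta)}}\varepsilon.$$
- ***Running time.** Both $N$ and the running time are polynomial in $n,d,m,K,\Gamma,1/\Delta$ and $\log R$. This assumes that $f,b,A$ can be evaluated to inverse-polynomial additive error on vectors with $\|x\|_S\le1$.*

We define the loads in Section 3.1, show that balanced scalings are stable in Section 3.2, and compute them in Section 3.3.

### 3.1 Loads

Let $g(t)=\frac1q\ln(1+e^{q(t-1)})$. This increasing function satisfies
$$g(t)\ge(t-1)_+,\qquad g'(t)\le\min\{1,qg(t)\},\qquad g(t)\le n^{-5}\ \text{ for }t\le1/2.\tag{1}$$
For a matrix $S\succ0$ and vectors $Y=(y_1,\dots,y_n)$, write $b_i=b_S(y_i)$ and $A_{ij}=A_S(y_i,y_j)$. The *load* of $i$ is
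$$\Phi_i(S,Y)=g\Big(\frac{b_i}{\sqrt\Delta}\Big)+g\Big(\frac{A_{ii}}h\Big)+\frac1K\sum_{j\ne i}g\Big(\frac{KA_{ij}}h\Big).$$
Call $(S,Y)$ *light* if $\|\Phi\|_\infty\le2$ and $\|\Phi\|_1\le2K$.

**Lemma 3.4** (Weak feedback). *Let $(S,Y)$ be light, and let $S'=S+\sum_lc_ly_ly_l^\top\succ0$ with $\|c\|_\infty\le10$ and $\|c\|_1\le10K$. Then*
$$\|\Phi(S',Y)-\Phi(S,Y)\|_1\le\|c\|_1/20,\qquad\|f(S')-f(S)\|_\infty\le16\Delta\|c\|_1.$$

*Proof.* Move along the segment from $S$ to $S'$, keeping $Y$ fixed. Consider a time at which
$$\|\Phi\|_\infty\le3\quad\text{and}\quad\|\Phi\|_1\le3K.\tag{2}$$
By (1), we have $b_i\le4\sqrt\Delta$, $A_{ii}\le4h$ and $\sum_{j\ne i}(A_{ij}-h/K)_+\le3h$. Thus $\sum_j(A_{ij}-h/K)_+\le7h$, and every vector $\omega\ge0$ satisfies
$$\sum_jA_{ij}\omega_j\le7h\|\omega\|_\infty+\frac hK\|\omega\|_1.\tag{3}$$

Let $\tau_i$, $\tau_{ii}$ and $\tau_{ij}$ be the values of $g'$ at the three kinds of arguments in $\Phi_i$. They lie in $[0,1]$, and $\tau_{ij}=\tau_{ji}$. By (1), $\tau_i\le q\Phi_i$ and $\sum_j\tau_{ij}\le qK\Phi_i$. Properties (S2) and (S3) give
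$$|\dot\Phi_i|\le\sum_l|c_l|\,A_{il}\,\omega_{il},\qquad\text{where}\quad\omega_{il}=4\tau_i+\frac1h\sum_j\tau_{ij}A_{lj}.$$
Splitting $A_{lj}$ at $h/K$,
$$\omega_{il}\le4\tau_i+\frac1h\sum_j\tau_{ij}\Big(A_{lj}-\frac hK\Big)_++q\Phi_i.$$
Hence $\omega_{il}\le4+7+3q\le14q$. By the symmetry of $\tau_{ij}$, we also have $\sum_i\omega_{il}\le12qK+21qK+3qK=36qK$. Applying (3) to the vectors $|c|$ and $(\omega_{il})_i$ yields
$$|\dot\Phi_i|\le14q\cdot80h<\frac12,\qquad\sum_i|\dot\Phi_i|\le134qh\|c\|_1\le\frac{\|c\|_1}{20}\le\frac K2.$$

Starting from a light pair, these rates keep both inequalities in (2) strict up to time $1$. By continuity, (2) holds on the whole segment. Integrating gives the first claim. The second follows from (S1) and $b_l^2\le16\Delta$. ∎

### 3.2 Balanced scalings are stable

For a dataset $Z$, a number $s>0$ and a vector $v\in(0,\infty)^n$, let
$$S_{s,v}=sI+\sum_iv_i^3x_ix_i^\top,\qquad Y_v=(v_ix_i)_i,\qquad\Phi(s,v)=\Phi(S_{s,v},Y_v).$$
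Because of the cube, the scaled record $v_ix_i$ enters the matrix with weight $v_i$. The feedback will therefore depend on absolute changes in $v_i$, even when $v_i$ is tiny.

Call $v$ *balanced at $s$* if $\|v+\Phi(s,v)-\mathbf 1\|_1\le1/2$. Its *cost* is $\|\mathbf 1-v\|_1$. A balanced $v$ has $v_i,\Phi_i\le3/2$ for all $i$. If its cost is at most $K+1$, then $(S_{s,v},Y_v)$ is light.

**Lemma 3.5** (Stability). *Let $Z,Z'$ be neighbors, possibly equal. Let $v$ and $v'$ be balanced at $s$ for $Z$ and $Z'$ respectively, with costs at most $K+1$ and matrices $S$ and $S'$. Then the costs differ by at most $6$, and $\|f(S)-f(S')\|_\infty\le288\Delta$.*

*Proof.* Say the datasets agree outside record $n$. Let $D=\sum_{i<n}|v_i-v_i'|$, so $D\le2K+2$. We compare both sides with the common matrix
$$\underline S=sI+\sum_{i<n}\min\{v_i,v_i'\}^3\,x_ix_i^\top.$$
We have $\underline S=S-\sum_ic_i(v_ix_i)(v_ix_i)^\top$, where $0\le c_i\le v_i\le3/2$ for all $i$, and $c_i\le3(v_i-v_i')_+$ for $i<n$. Define $c'$ in the same way from $S'$. Then $\|c\|_1+\|c'\|_1\le3D+3\le10K$.

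Let $\Phi,\Phi'$ be the two load vectors. Let $\Psi,\Psi'$ be the loads of the same scaled records at $\underline S$. Lemma 3.4 gives
$$\|\Psi-\Phi\|_1+\|\Psi'-\Phi'\|_1\le(3D+3)/20.\tag{4}$$

Put $\chi_i=\operatorname{sign}(v_i-v_i')$. We claim that
$$\sum_{i<n}\chi_i(\Psi_i-\Psi_i')+\Psi_n+\Psi_n'\ge0.\tag{5}$$
The first two terms of each load increase with $v_i$, so they contribute a nonnegative amount. A pair $i<j<n$ contributes
$$\frac{\chi_i+\chi_j}K\big[g(v_iv_ja)-g(v_i'v_j'a)\big],\qquad a=\frac KhA_{\underline S}(x_i,x_j).$$
If $\chi_i+\chi_j>0$, then $v_i\ge v_i'$ and $v_j\ge v_j'$, so the bracket is nonnegative. If $\chi_i+\chi_j<0$, the bracket is nonpositive. Finally, the pairs involving record $n$ contribute at most $\Psi_n+\Psi_n'$ in absolute value. This proves (5).

By (4), (5) and $\Phi_n,\Phi_n'\le3/2$,
$$\sum_{i<n}\chi_i(\Phi_i-\Phi_i')\ge-3-(3D+3)/20.$$
Balance gives $D+\sum_{i<n}\chi_i(\Phi_i-\Phi_i')\le1$. Thus $D\le4+(3D+3)/20$, and so $D\le5$.

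Record $n$ contributes between $0$ and $1$ to either cost, so the costs differ by at most $6$. Also $\|c\|_1+\|c'\|_1\le18$. Comparing $f(S)$ and $f(S')$ with $f(\underline S)$ by Lemma 3.4 gives the bound $16\Delta\cdot18$. ∎

### 3.3 Balance-and-release

Set
$$M=4\Gamma R^3\max\Big\{\frac Kh,\frac1\Delta\Big\},\qquad\eta=\frac1{4n\ln M},\qquad\gamma=\frac1{100n},\qquad\nu=\frac{\gamma\eta}{8d\,\Gamma^2\,(n^2/h+n/\sqrt\Delta)}.$$
Let $M=s_0>\dots>s_N=1/R$ be a shortest geometric sequence with $s_r/s_{r+1}\le1+\nu$. Then $N$ is polynomial in the stated parameters. With exponentials taken coordinatewise, define
$$F_r(u)=e^u+\eta u+\Phi(s_r,e^u)-\mathbf 1.$$
The small term $\eta u$ ensures progress even on coordinates where $e^{u_i}$ is exponentially small.

> **Algorithm 1: balance-and-release**
>
> 1. Replace every record of norm greater than $R$ by $0$. Set $u=0$.
> 2. For $r=0,\dots,N$:
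>    - Set $v^{(r)}=e^u$. If its cost is at least $K$, return $\bot$.
>    - If $r<N$, compute $\hat F$ with $\|\hat F-F_r(u)\|_1\le\gamma\eta/16$, and set $u\leftarrow u-\gamma\hat F$.
> 3. Let $T$ be the largest cost seen. If $T+\mathrm{Lap}(12/\varepsilon)>K/2$, return $\bot$.
> 4. Compute $y$ with $\|y-f(S_{s_N,v^{(N)}})\|_\infty\le\Delta$. Return $y+\mathcal N(0,\sigma^2I_m)$.

**Lemma 3.6** (Path following). *On every input, each $v^{(r)}$ produced by Algorithm 1 is balanced at $s_r$ and has cost at most $K+1$.*

*Proof.* We maintain the invariant $\|F_r(u)\|_1\le1/4$. At $r=0$, property (S0) and the choice of $M$ make every argument of $g$ at most $1/2$. So the invariant holds initially, by (1).

*The invariant implies balance.* It gives $v_j\le5/4$ for all $j$. If some $v_i\le1/M$, then (S0) makes every argument of $g$ in $\Phi_i$ at most $1/2$. The $i$th coordinate of $F_r(u)$ would then be at most $-1/2$, a contradiction. Hence $|u_i|\le\ln M$ and $\eta\|u\|_1\le1/4$, which gives balance.

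Now suppose the invariant holds and the cost is less than $K$. Write $F=F_r(u)$, $u'=u-\gamma\hat F$, $v=e^u$ and $v'=e^{u'}$. We pass from $F$ to $F_{r+1}(u')$ in three steps.

*Step 1: change $u$ with the matrix held at $S=S_{s_r,v}$.* Each term of a load is a nondecreasing function of $u_i$ or of $u_i+u_j$. So the residual changes by $J(u'-u)$ for a matrix of secant slopes
$$J_{ij}=J_{ji}=m_{ij}\quad(i\ne j),\qquad J_{ii}=\eta+\tilde v_i+m_i+\sum_{j\ne i}m_{ij},$$
where $\tilde v_i(u_i'-u_i)=v_i'-v_i$. By (1), $tg'(t)\le1+g(t)$. The loads are at most $3/2$ and $\|u'-u\|_1\le\gamma$, so $m_i,m_{ij}\in[0,10]$ and $\tilde v_i\in[0,2]$.

In particular, $\gamma J_{ii}\le1$. Column $i$ of $I-\gamma J$ therefore has $\ell_1$ norm $1-\gamma(\eta+\tilde v_i+m_i)$. The new residual is $(I-\gamma J)\hat F+(F-\hat F)$, and its $\ell_1$ norm is at most
$$(1-\gamma\eta)\|F\|_1-\|v'-v\|_1+\gamma\eta/8.$$
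The loads move by at most $20n\gamma=1/5$ in $\ell_1$, so $(S,Y_{v'})$ is light.

*Step 2: change the matrix to $S_{s_r,v'}$.* This adds $\sum_ic_i(v_i'x_i)(v_i'x_i)^\top$, with $|c_i|=|v_i'^3-v_i^3|/v_i'^2\le4|v_i'-v_i|$. By Lemma 3.4, the residual grows by at most $\|v'-v\|_1/5$, which Step 1 has already paid for. All loads remain at most $2$. By (S0) and (1), each scaled record then has $\|y_i\|^2_{S_{s_r,v'}}\le3h$.

*Step 3: change $s_r$ to $s_{r+1}$.* Write $I=\sum_lw_lw_l^\top$ for an orthonormal basis. At every matrix $\tilde S$ on this segment, $\|y_i\|_{\tilde S}\le1$ and $\|w_l\|^2_{\tilde S}\le1/s_{r+1}$. By (S0), (S2) and (S3), each $b_i$ and $A_{ij}$ moves by at most $\nu d\Gamma^2$. By the choice of $\nu$, the loads move by at most $\gamma\eta/8$ in $\ell_1$.

Altogether, $\|F_{r+1}(u')\|_1\le(1-\gamma\eta)/4+\gamma\eta/4=1/4$. The cost changes by at most $\|v'-v\|_1\le1$. ∎

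*Proof of Theorem 3.3.* The running time is immediate. By Lemma 3.6, all evaluations involve vectors with $\|y_i\|_S\le1$.

**Privacy.** Set $T=K$ if the algorithm stops in line 2. We first show that $T$ has sensitivity at most $6$. Suppose $T(Z)<K-6$, so the run on $Z$ completes. By Lemmas 3.5 and 3.6, every iterate on a neighbor $Z'$ has cost at most $T(Z)+6$. Hence $T(Z')\le T(Z)+6$. This inequality is trivial when $T(Z)\ge K-6$.

If either run stops in line 2, both values of $T$ are at least $K-6$. Each run then returns $\bot$ with probability at least $1-\delta/2$, so the outputs are within total variation distance $\delta$.

Otherwise, Lemma 3.5 places the two vectors $y$ within Euclidean distance $290\Delta\sqrt m$. By Fact 2.1, the noisy test is $(\varepsilon/2,0)$-indistinguishable and the noisy vector is $(\varepsilon/2,\delta)$-indistinguishable. Composition gives the claim.

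**Accuracy.** By incoherence and (1), the vector $\mathbf 1$ is balanced at every $s_r$, with cost $0$. Apply Lemma 3.5 with $Z'=Z$ and $v'=\mathbf 1$. It gives $T\le6$ and $\|y-f(S(Z)+I/R)\|_\infty\le289\Delta$. Line 3 rejects with probability at most $\delta/2$. ∎

The next lemma lets us check incoherence at a matrix that is independent of the records being tested.

**Lemma 3.7** (Putting records back). *If $A_S(x,x)\le1/8$, then adding $xx^\top$ to $S$ at most doubles $b(x)$ and $A(x,x)$. If also $A_S(y,y),A_S(x,y)\le1/8$, then adding $xx^\top+yy^\top$ at most doubles $A(x,y)$.*

*Proof.* For the first statement, take $y=0$. Along the segment, the maximum $B$ of the three interactions satisfies $\dot B\le2B^2$, so $B\le1/6$. By (S2) and (S3), each quantity in question grows at relative rate at most $2B\le1/3$. ∎

## 4 Application to eigenvalue estimation

In this section and the next, let $k=\frac1\varepsilon\ln\frac1{\delta\beta}$ and $L=\ln(n/\beta)$. We assume that $R_0^{-1}I\preceq\Sigma\preceq R_0I$ for a public $R_0$. This bound affects only the running time, which is polynomial in $\log R_0$. We always run Algorithm 1 with $R=nR_0$ and with $\delta\beta/4$ in place of $\delta$, so $K=\Theta(k)$.

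**Theorem 4.1** (Population spectrum). *There is a polynomial-time $(\varepsilon,\delta)$-DP mechanism with the following guarantee. Given*
$$n\ge C\,\frac{d+\ln(1/\beta)}{\alpha^2}+CL^4\,\frac{d+k\sqrt d}\alpha$$
*samples from a subgaussian distribution with covariance $\Sigma$, with probability at least $1-\beta$ it outputs $\tilde\lambda_1,\dots,\tilde\lambda_d$ such that $|\ln(\tilde\lambda_a/\lambda_a(\Sigma))|\le\alpha$ for all $a$.*

**Theorem 4.2** (Sample spectrum). *Fix a set $\mathcal I\subseteq[d]$ of $m\ge1$ indices. There is a polynomial-time $(\varepsilon,\delta)$-DP mechanism with the following guarantee. Given $n\ge CL^8(d+k\sqrt d)$ samples from $\mathcal N(0,\Sigma)$, with probability at least $1-\beta$ its outputs satisfy*
$$\max_{a\in\mathcal I}\Big|\ln\frac{\tilde\lambda_a}{\lambda_a(S(Z)/n)}\Big|\le CL^7\,\frac kn\Big(\sqrt m+\sqrt d\,\min\{1,k/\sqrt n\}\Big).$$

We first construct a self-bounding approximation to the spectrum, and then show that random data are incoherent for it.

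### 4.1 A self-bounding approximation to the spectrum

Fix an integer $p\ge2$. Let
$$\phi(t)=\frac{t^p}{1+t^p},\qquad\psi(t)=\phi(t)(1-\phi(t))=\frac1{2+t^p+t^{-p}}.$$
Thus $\phi$ is the Fermi–Dirac step on a logarithmic scale. We have $t\phi'(t)=p\psi(t)$ and $|t\psi'(t)|\le p\psi(t)$. For $a\in[d]$, define $f_a(S)=\ln r_a$, where $r_a>0$ is the unique solution of
$$\operatorname{tr}\phi(S/r_a)=a-\tfrac12.$$
At $r=\lambda_a(2d)^{-1/p}$ the trace exceeds $a-\frac12$, and at $r=\lambda_a(2d)^{1/p}$ it is less than $a-\frac12$. Therefore
$$|f_a(S)-\ln\lambda_a(S)|\le\frac{\ln(2d)}p.\tag{6}$$

Let $\Omega=\{0\}\cup\{z\in\mathbb C:|\arg z|\ge\pi/p\}$ and $\rho_z(\lambda)=\lambda/(\lambda-z)$. For $\lambda>0$ and $z\ne0$,
$$|\lambda-z|\ge(\lambda+|z|)\sin\frac{|\arg z|}2\ge(\lambda+|z|)\frac{|\arg z|}\pi.\tag{7}$$
In particular, $|\rho_z(\lambda)|\le p$ on $\Omega$. Define
$$Q_r(x)=x^\top S^{-1}\psi(S/r)x,\qquad N_r=1+\operatorname{tr}\psi(S/r),$$
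$$b_0(x)=\sup_{r>0}\sqrt{Q_r(x)/N_r},\qquad H(x,y)=\sup_{z\in\Omega}|x^\top(S-z)^{-1}y|.$$

**Lemma 4.3.** *Let $\Lambda=4(1+\ln p)$. The map $f=(f_1,\dots,f_d)$ is $O(p\log p)$-self-bounding, with*
$$b=\sqrt5\,b_0,\qquad A=3A_0,\qquad A_0(x,y)=\Lambda H(x,y)+p\,b_0(x)b_0(y).$$

*Proof.* Taking $z=0$ gives $H(x,x)\ge\|x\|_S^2$. Also $H(x,y)\le p\|x\|_S\|y\|_S$ and $b_0(x)\le\|x\|_S$. This proves (S0).

For the other properties, we differentiate the smooth functions inside the suprema. By linearity, it suffices to treat one direction $\dot S=ww^\top$. The bounds below are uniform in $r$ and $z$, so after integration they pass to the suprema. They also give local Lipschitz continuity.

*The statistic.* Implicit differentiation gives $\dot f_a=Q_{r_a}(w)/\operatorname{tr}\psi(S/r_a)$. The denominator is the variance of a sum of independent Bernoulli variables with total mean $a-\frac12$. That sum is an integer, so its variance is at least $1/4$. Hence $N_{r_a}\le5\operatorname{tr}\psi(S/r_a)$, and (S1) follows.

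*The influence.* The main estimate is the following.

**Claim 4.4.** $|\dot Q_r(x)|\le2\Lambda\,H(x,w)\sqrt{Q_r(x)Q_r(w)}$.

*Proof of the claim.* Let $e_a$ be orthonormal eigenvectors of $S$. Put $t_a=\lambda_a/r$ and $P_a=\langle x,e_a\rangle\langle w,e_a\rangle/\lambda_a$, and write $V=1/\psi$. Fact 2.3 gives
$$\dot Q_r(x)=\sum_{a,a'}\frac{t_{a'}\psi(t_a)-t_a\psi(t_{a'})}{t_a-t_{a'}}P_aP_{a'}=\sum_{a,a'}\big(\psi(t_a)+\psi(t_{a'})\big)G(t_a,t_{a'})P_aP_{a'},$$
where
$$G(t,y)=\frac{yV(y)-tV(t)}{(t-y)\,(V(y)+V(t))}=G(y,t).$$

Fix $t>0$. As a rational function of $y$, the kernel $G$ vanishes at $0$, is bounded at infinity, and has a removable singularity at $t$. Its other singularities are among the $2p$ solutions of $\zeta^p+\zeta^{-p}=-2-V(t)$. These are simple and satisfy $\zeta^p<0$, so they lie in $\Omega$. Comparing residues and values at $0$ gives
$$G(t,y)=\sum_\zeta\gamma_\zeta\,\frac y{y-\zeta},\qquad\gamma_\zeta=-\frac{V(t)}{p(\zeta^p-\zeta^{-p})}\cdot\frac{t+\zeta}{t-\zeta}.$$

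Here $|\zeta^p-\zeta^{-p}|=\sqrt{(2+V(t))^2-4}\ge V(t)$. Each $\zeta$ has $|\arg\zeta|=j\pi/p$ for an odd $j\le p$, and at most four share a value of $j$. By (7), $|\gamma_\zeta|\le1/j$, so $\sum_\zeta|\gamma_\zeta|\le\Lambda$. Consequently, for every $t>0$,
$$\Big|\sum_{a'}G(t,t_{a'})P_{a'}\Big|=\Big|\sum_\zeta\gamma_\zeta\,x^\top(S-r\zeta)^{-1}w\Big|\le\Lambda H(x,w).$$
The symmetry of $G$ now gives $|\dot Q_r(x)|\le2\Lambda H(x,w)\sum_a\psi(t_a)|P_a|$. Cauchy–Schwarz finishes the proof of the claim. ∎

We also have $|\dot N_r|=|w^\top\psi'(S/r)w|/r\le pQ_r(w)$. Together with the claim, this gives, for $x\ne0$,
$$\Big|\frac d{dt}\sqrt{\frac{Q_r(x)}{N_r}}\Big|\le\Lambda H(x,w)b_0(w)+\frac p2\,b_0(x)b_0(w)^2\le A_0(x,w)b_0(w).$$
This proves (S2).

*The interaction.* Differentiating the inverse gives $|\dot H(x,y)|\le H(x,w)H(w,y)$. Therefore
$$|\dot A_0(x,y)|\le\Lambda H(x,w)H(w,y)+A_0(x,w)\,p\,b_0(w)b_0(y)+p\,b_0(x)b_0(w)\,A_0(w,y).$$
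Each term is at most $A_0(x,w)A_0(w,y)$, so $A=3A_0$ satisfies (S3). ∎

**Evaluation.** Bisection computes $f_a$. By the maximum principle and conjugate symmetry, the supremum defining $H$ may be restricted to the ray $z=re^{\mathrm i\pi/p}$, $r\ge0$. On vectors with $\|\cdot\|_S\le1$, the functions inside both suprema are $O(p^2)$-Lipschitz in $\ln r$. They approach their limits at an exponential rate as $\ln r$ leaves $[\ln\lambda_d,\ln\lambda_1]$. Geometric grids of polynomial size thus give the precision that Algorithm 1 needs.

### 4.2 Random data are incoherent

Below, $S^-$ ranges over the matrices obtained from $S(Z)$ by removing one or two records.

**Lemma 4.5.** *Let the records be i.i.d. subgaussian, and take $\Delta=CL/n$. Suppose that, with probability at least $1-\beta/8$, every $S^-$ and every $z\in\Omega$ satisfy*
$$\sum_a|\rho_z(\lambda_a(S^-))|\le W_1,\qquad\sum_a|\rho_z(\lambda_a(S^-))|^2\le W_2^2,$$
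*where $W_1\ge d$ and $W_2\ge1$. Suppose also that*
$$n\ge CL^3\big(W_1+K(W_2+p)\big).\tag{8}$$
*Then, with probability at least $1-\beta/4$, all $\|x_i\|_2\le R$, $S(Z)\succeq n\Sigma/2$, and $Z$ is incoherent at every $s\ge0$.*

*Proof.* We use $n^{O(1)}$ tail bounds. Taking the constants large makes their total failure probability at most $\beta/8$. Fact 2.2 gives $\|x_i\|_2\le R$ and $S^-\succeq n\Sigma/2$.

Fix $S^-$, with eigenpairs $(\lambda_a,e_a)$, and set $\xi_a(x)=\langle x,e_a\rangle/\sqrt{\lambda_a}$. A removed record $x$ is independent of $S^-$. For fixed coefficients $c$, the sum $\sum_ac_a\xi_a(x)$ is therefore subgaussian at scale $C\|c\|_2/\sqrt n$. In particular, $\max_a\xi_a(x)^2\le CL/n$.

Since $z-s\in\Omega$ whenever $z\in\Omega$, adding $sI$ cannot increase $H$. Moreover,
$$x^\top(S^--z)^{-1}y=\sum_a\rho_z(\lambda_a)\xi_a(x)\xi_a(y).\tag{9}$$
Thus, at every matrix $S^-+sI$,
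$$b_0(x)^2\le\max_a\xi_a(x)^2\le CL/n,\qquad H(x,x)\le CLW_1/n.$$

Now let $x,y$ be two removed records, and condition on $S^-$ and $y$. For fixed $z$, the subgaussian tail in $x$ bounds (9) by $CLW_2/n$. To cover all $z$, it suffices to consider the ray $z=re^{\mathrm i\pi/p}$. By (7), each curve $r\mapsto\rho_z(\lambda_a)$ has length at most
$$\int_0^\infty\frac{p^2\lambda_a}{(\lambda_a+r)^2}\,dr=p^2.$$
So the vectors $(\rho_z(\lambda_a))_a$ have an $\ell_1$-net of radius $1$ and size at most $p^2d+1$. Rounding to this net changes (9) by at most $CL/n$. Hence $H(x,y)\le CLW_2/n$.

As $\Lambda\le CL$, we obtain
$$A(x,x)\le CL^2(W_1+p)/n,\qquad A(x,y)\le CL^2(W_2+p)/n.$$
By (8) and $1/h\le CL$, these are at most $h/4$ and $h/(4K)$. By the choice of $\Delta$, we also have $b(x)^2\le\Delta/16$. Lemma 3.7 completes the proof. ∎

Run Algorithm 1 on any $m$ coordinates of $f$. Exponentiate its outputs and divide by $n$ to obtain $\tilde\lambda_a$. Under the hypotheses of Lemma 4.5, with probability at least $1-3\beta/4$, all of them satisfy
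$$\Big|\ln\frac{\tilde\lambda_a}{\lambda_a(S(Z)/n)}\Big|\le\frac{\ln(2d)}p+\frac{CL^{3/2}k\sqrt m}n.\tag{10}$$
This follows from Theorem 3.3, inequality (6) and a Gaussian tail bound. The ridge $I/R$ changes each eigenvalue by a factor of at most $1+2/n^2$, which the last term absorbs.

*Proof of Theorem 4.1.* Take $p=\lceil4\ln(2d)/\alpha\rceil$, so $p\le CL/\alpha$. Since $|\rho_z|\le p$, we may use $W_1=pd$ and $W_2=p\sqrt d$. The assumption on $n$ implies (8), and makes (10) at most $\alpha/2$ for $m=d$. By Fact 2.2 and the min-max principle, with probability at least $1-\beta/4$ every $\lambda_a(S(Z)/n)$ is within a factor $e^{\pm\alpha/2}$ of $\lambda_a(\Sigma)$. ∎

### 4.3 Finer resolution for Gaussian data

The bound $W_1=pd$ allows all eigenvalues to fall in one window of relative width $1/p$. For large $p$, Gaussian sample eigenvalues cannot cluster so tightly, whatever $\Sigma$ is. We adapt an argument of Erdős, Schlein and Yau [ESY09].

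**Lemma 4.6.** *Let the records be Gaussian, with $n\ge C(d+L)$ and $2\le p\le n$. Call $[r,(1+1/p)r]$ a window when $r$ is an integer power of $1+1/p$. With probability at least $1-\beta/8$, every $S^-$ has at most $C(\sqrt{nd}/p+L)$ eigenvalues in every window.*

*Proof.* By rotation, assume $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. By Fact 2.2, we may work on the event that $n\Sigma/2\preceq S^-\preceq2n\Sigma$ for all $S^-$. Then only a fixed set of $O(pd)$ windows can be occupied.

Fix one such window and one matrix $S^-=X^\top X$. Let $J$ be the number of eigenvalues in the window. Put $z=r(1+\mathrm i/p)$ and $G=(S^--z)^{-1}$. The function $\operatorname{Im}\rho_z(\lambda)$ is nonnegative for $\lambda\ge0$, and at least $p/2$ on the window. Since $\operatorname{Im}G\succeq0$,
$$\frac{pJ}2\le\operatorname{tr}(S^-\operatorname{Im}G)\le2n\sum_a\sigma_a^2|G_{aa}|.\tag{11}$$

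Write column $a$ of $X$ as $\sigma_aw_a$, and let $X_a$ consist of the other columns. The Schur complement formula gives
$$\frac1{\sigma_a^2G_{aa}}=\|w_a\|_2^2-\frac z{\sigma_a^2}-w_a^\top X_a(X_a^\top X_a-z)^{-1}X_a^\top w_a.$$
Let $\Pi_a$ project onto the eigenvectors of $X_aX_a^\top$ with eigenvalues in the window. Taking imaginary parts shows that $1/(\sigma_a^2|G_{aa}|)\ge\frac p2\|\Pi_aw_a\|_2^2$.

By interlacing, $\Pi_a$ has rank at least $J-1$. It is independent of the standard Gaussian vector $w_a$. Apply the bound $\Pr[\chi_j^2\le j/2]\le e^{-j/16}$ to all $n^{O(1)}$ choices of window, matrix and column. Outside the allowed failure probability, $\|\Pi_aw_a\|_2^2\ge J/4$ whenever $J\ge CL$. In that case, (11) gives $(pJ)^2\le32nd$. ∎

*Proof of Theorem 4.2.* For nonzero $z\in\Omega$,
$$|\rho_z(\lambda)|\le\min\Big\{p,\ 1+\frac1{|\ln(\lambda/|z|)|}\Big\}.$$
This is at most $C(1+p/(j+1))$ when $\lambda$ lies $j$ windows from $|z|$. Sum over $j\le p$ using Lemma 4.6. Each remaining eigenvalue contributes $O(1)$, as does every eigenvalue when $z=0$. We may therefore take
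$$W_1=CL(\sqrt{nd}+pL),\qquad W_2=\min\Big\{p\sqrt d,\ C\sqrt p\,(nd)^{1/4}+Cp\sqrt L\Big\}.$$

For a large constant $C'$, choose
$$p=\Big\lfloor\frac n{C'L^6K\,\big(1+\sqrt d\min\{1,K/\sqrt n\}\big)}\Big\rfloor.$$
The assumption on $n$ gives $p\ge2$. It also makes $L^3W_1$ and $L^3Kp$ arbitrarily small fractions of $n$.

It remains to bound $L^3KW_2$. If $K\ge\sqrt n$, then $L^3Kp\sqrt d\le n/C'$. Otherwise $p\le n^{3/2}/(C'L^6K^2\sqrt d)$, so $L^3K\sqrt p\,(nd)^{1/4}\le n/\sqrt{C'}$, while $L^{7/2}Kp\le n/C'$. Thus (8) holds in both cases. Substituting $p$ into (10) proves the theorem. ∎

## 5 Application to matrix formulas

Consider a statistic computed from $S$ and public matrices by additions, multiplications and inversions. Linearization (see [HMS18]) puts its entries in the form
$$f_a(S)=\operatorname{Re}\big(u_a^\top E(S)^{-1}u_a'\big),\qquad E(S)=B+\sum_{j=1}^\ell P_jSQ_j,$$
where all other matrices and vectors are public and may be complex. Write $M_{jj'}=Q_jE(S)^{-1}P_{j'}$. Let $\mathcal G$ be the set of vectors $Q_jE(S)^{-1}u_a'$ and $(u_a^\top E(S)^{-1}P_j)^\top$, for $a\in[m]$ and $j\in[\ell]$.

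We say that this representation has *condition number* $\kappa\ge1$ if, for every $S\succ0$, the matrix $E(S)$ is invertible and
$$\|S^{1/2}M_{jj'}S^{1/2}\|_{\mathrm{op}}\le\kappa\ \text{ for all }j,j',\qquad\|S^{1/2}y\|_2^2\le\kappa\ \text{ for all }y\in\mathcal G.$$

**Theorem 5.1.** *For every such $f$, there is an $(\varepsilon,\delta)$-DP mechanism with the following guarantee. Given $n=\tilde\Omega(\ell\kappa(d+k\sqrt d))$ subgaussian samples, with probability at least $1-\beta$ it releases $f(S(Z)+I/R)$ with error $\tilde O(\ell\kappa k\sqrt m/n)$ in every coordinate. It runs in time polynomial in the parameters and the size of $E$. The tildes hide powers of $L'=\ln(nm\ln(2R)/\beta)$.*

*Proof.* Take
$$b(x)=\sqrt\ell\,\max_{y\in\mathcal G}|y^\top x|,\qquad A(x,y)=\max_{j,j'}\big\{|x^\top S^{-1}y|,\ \ell|x^\top M_{jj'}y|,\ \ell|y^\top M_{jj'}x|\big\}.$$
Property (S0) holds with $\Gamma=\ell\kappa$. In direction $ww^\top$, the derivative of $E^{-1}$ is $-\sum_jE^{-1}P_jww^\top Q_jE^{-1}$. Multiply this on both sides by the vectors defining $f$, $b$ or $A$. Each result is a sum of $\ell$ products of two quantities that appear in the maxima above. This gives (S1)–(S3).

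As in Lemma 4.5, we have $S^-\succeq n\Sigma/2$, $\|x_i\|_2\le R$ and $\|x_i\|_\Sigma^2\le CdL'$. At $S^-+s_rI$, it follows that $\|\Sigma^{1/2}M_{jj'}\Sigma^{1/2}\|_{\mathrm{op}}\le2\kappa/n$, and that $\|\Sigma^{1/2}y\|_2^2\le2\kappa/n$ for $y\in\mathcal G$. Apply subgaussian tails to the removed records $x,x'$, with a union bound that includes the values $s_r$. This gives
$$b(x)^2\le\frac{C\ell\kappa L'}n,\qquad A(x,x)\le\frac{C\ell\kappa dL'}n,\qquad A(x,x')\le\frac{C\ell\kappa\sqrt d\,L'}n.$$
Now apply Lemma 3.7 and Theorem 3.3 with $\Delta=C\ell\kappa L'/n$. ∎

**Principal subspaces.** For a public threshold $r>0$,
$$\phi(S/r)=I+\frac1p\sum_{\zeta^p=-1}r\zeta\,(S-r\zeta)^{-1}.$$
Let $E(S)$ be block diagonal with blocks $S-r\zeta$. Let $u_a,u_a'$ have blocks equal to $\sqrt{r\zeta/p}$ times standard basis vectors. By (7), this represents the entries of $\phi(S/r)-I$ with $\ell=\kappa=p$.

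Suppose no eigenvalue of $S(Z)+I/R$ lies within a factor $e^{\pm\theta}$ of $r$, where $\theta\le1$. For $p=\lceil2\ln n/\theta\rceil$, the smoothed step is within $n^{-2}$ of the projector onto the eigenvectors above $r$. Hence $n=\tilde\Omega((d+k\sqrt d)/\theta^2)$ samples suffice to release any $m$ entries of this sample projector, with error $\tilde O(k\sqrt m/(\theta^2n))$.

## 6 Sample complexity lower bound

The privacy term of the lower bound uses fingerprinting [BUV14], in the form of the score attack [CWZ23]. The statistical term is a standard second-moment calculation.

**Theorem 6.1.** *Let $\alpha\le1/20$ and $\delta\le\varepsilon/\sqrt d$. Suppose that an $(\varepsilon,\delta)$-DP mechanism, given $n$ samples from any $\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq e^{d+1}I$, estimates all eigenvalues within a factor $e^{\pm\alpha}$ with probability at least $0.999$. Then*
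$$n=\Omega\Big(\frac d{\alpha^2}+\frac{\sqrt d}{\alpha\varepsilon}\Big).$$

*Proof.* **The statistical term.** Put $\rho=3\alpha$, so $1+\rho>e^{2\alpha}$. The mechanism distinguishes $\Sigma=I$ from $\Sigma=I+\rho uu^\top$, where $u$ is uniform in $\{\pm1/\sqrt d\}^d$. Let $u'$ be an independent copy of $u$. If $n\rho^2\le d/4$, the likelihood ratio has second moment
$$\mathbb E\big(1-\rho^2\langle u,u'\rangle^2\big)^{-n/2}\le\mathbb E\,e^{n\rho^2\langle u,u'\rangle^2}\le(1-2n\rho^2/d)^{-1/2}\le\sqrt2.$$
The total variation distance is then below $1/3$, a contradiction.

**The privacy term.** Put $w=10\alpha\le1/2$. Draw $\theta_1,\dots,\theta_d$ independently from the density $\mu(t)=\frac1w\cos^2\frac{\pi t}{2w}$ on $[-w,w]$, whose Fisher information is $\pi^2/w^2$. Let $\Sigma$ be diagonal with entries $\lambda_a=e^{d+1-a+\theta_a}$. These are in decreasing order.

Taking logarithms and clipping turns the mechanism's output into $\hat\theta\in[-w,w]^d$ with
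$$\mathbb E(\hat\theta_a-\theta_a)^2\le\alpha^2+0.004w^2=0.014w^2.$$
The score of record $i$ is the vector $\xi_i$ with coordinates $\xi_{ia}=(x_{ia}^2/\lambda_a-1)/2$. Given $\theta$, these coordinates are independent, with mean $0$ and variance $1/2$. Integration by parts in $\theta_a$ gives
$$\mathbb E\Big[(\hat\theta_a-\theta_a)\Big(\sum_i\xi_{ia}+\frac{\mu'(\theta_a)}{\mu(\theta_a)}\Big)\Big]=1.$$
By Cauchy–Schwarz, the term involving $\mu$ is at most $\pi\sqrt{0.014}<1/2$. Thus $T_i=\langle\hat\theta-\theta,\xi_i\rangle$ satisfies $\sum_i\mathbb ET_i\ge d/2$.

Define $T_i'$ with the same $\xi_i$, but run the mechanism after resampling record $i$. Then $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le w\sqrt{2d}$. Both $|T_i|$ and $|T_i'|$ are at most $2w\|\xi_i\|_1$, which has mean at most $2wd$.

Condition on $\theta$ and the two datasets, and apply privacy to the positive and negative parts of $T_i$. Averaging gives
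$$\mathbb ET_i\le\mathbb ET_i'+(e^\varepsilon-1)\mathbb E|T_i'|+4\delta wd\le7\varepsilon w\sqrt d.$$
Summing over $i$ yields $n\ge\sqrt d/(140\alpha\varepsilon)$. ∎

These instances have $\log R_0=O(d)$, so the mechanism of Theorem 4.1 runs on them in polynomial time.
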